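# The price of risk aversion in derivative-free learning with heavy-tailed losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a spectral risk when each data point reveals a single loss value. For strongly convex quadratic losses in dimension $d$, the expected loss can be minimized at rate $d^2/n$. We show that this is impossible under every non-constant Lipschitz spectral density. When the losses have $p>2$ finite moments, the minimax excess spectral risk is of exact order $(\log N/N)^{1-1/p}$, where $N=n/d^2$. Under finite variance it is $d/\sqrt n$, up to a factor $\sqrt{\log N}$. The polynomial slowdown disappears if each data point can be evaluated twice. The matching procedure applies to general smooth convex losses, although their spectral risk need not be differentiable.

## 1 Introduction

Spectral risks give extra weight to large losses, with weights that depend on the unknown loss distribution. Holland and Haress [9] proposed to minimize them using loss values alone, allowing heavy tails. Their stated guarantee amounts to a sample complexity of order $d^4\epsilon^{-8}$. They attribute the slowdown relative to the expected loss to the data spent on estimating distribution functions, and suggest that faster derivative-free methods can be carried over.

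This raises the question of whether risk aversion has an unavoidable cost for a derivative-free learner. Classical lower bounds do not answer it. They are built from additive noise, and under additive noise with a fixed law, every spectral risk equals the expected loss plus a constant.

We show that there is such a cost, and determine it for quadratic losses, where risk-neutral methods are at their fastest. With $n$ data points, $N=n/d^2$, and $p>2$ finite moments, the rates are as follows.

| Objective | Evaluations per data point | Minimax excess risk |
|---|---|---|
| Expected loss | one | $O(1/N)$, by [16] |
| Spectral risk | two | $O(\log^4N/N)$ |
| Spectral risk, non-constant density | one | $\Theta\big((\log N/N)^{1-1/p}\big)$ |

The number of finite moments thus plays the role that the order of smoothness plays in classical derivative-free optimization. We obtain the lower bound, which holds for all adaptive learners, in section 4. In section 5 we attain it using a procedure that perturbs the candidate at many scales. That procedure also covers smooth losses without strong convexity, such as the logistic loss used in the experiments of [9].

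## 2 Related work

**Spectral risks with gradients.** Spectral risks are due to Acerbi [1], and Pichler [14] expresses them as infima of expected convex transforms of the loss. Levy et al. [11] and Mehta et al. [13] study first-order methods and the bias of mini-batch gradients. To reduce the cost of ancillary data, we use the multi-level randomization of Blanchet and Glynn [4], as is done in [11].

**Derivative-free learning under the expected loss.** Shamir [16] obtained the rate $d^2/n$ for strongly convex quadratics, and $d/\sqrt n$ for general smooth, strongly convex objectives. For smoothness of order $\beta>2$ the rate is $(d^2/n)^{1-1/\beta}$. The exponent is due to Polyak and Tsybakov [15], and the upper and lower bounds in $d$ to Akhavan et al. [2] and Zhang et al. [18], respectively. We borrow the hypercube testing argument of [16], the kernels of [15, 3], and the use of Stokes' theorem to control bias from [3, 2]. These upper bounds require a smooth objective, so they cannot be applied to the spectral risk directly.

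**Risk-averse learning from loss values.** Bandit methods for the conditional value-at-risk (CVaR) are given in [6, 17]. The closest algorithmic work is that of Cao, Hu and Hu [5], who take finite differences while holding quantiles fixed. For smooth, strongly convex distortion risks, they obtain a root mean squared parameter error close to $n^{-1/4}$. Under our conditions, Theorem 6 gives $(\log n/n)^{(p-1)/(2p)}$ for fixed $d$. We know of no earlier lower bound that separates the convergence exponents of spectral and expected risk in this feedback model.

## 3 Preliminaries

### 3.1 Setup

Let $\sigma:[0,1]\to\mathbb R_+$ be non-decreasing and $\lambda$-Lipschitz, with integral $1$. For an integrable random variable $Y$ with distribution function $F_Y$, and for a loss $L(w;Z)$, define
$$\rho(Y)=\int_0^1F_Y^{-1}(u)\,\sigma(u)\,du,\qquad R_\sigma(w)=\rho(L(w;Z)).$$
Let $\mathcal W$ and $\mathcal C$ be the closed Euclidean balls of radii $1$ and $2$ about the origin of $\mathbb R^d$. Let $w^*$ minimize $R_\sigma$ on $\mathcal W$.

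A *one-point learner* makes at most $n$ queries in $\mathcal C$, chosen adaptively and possibly at random. A query $w$ returns $L(w;Z)$ for a fresh independent draw of $Z$. The learner then outputs $\widehat w\in\mathcal W$. We write $N=n/d^2$ and assume $N\ge2$.

For $2\le p<\infty$, the *quadratic class* $\mathcal Q_p$ consists of the problems with $Z=(A,B)\in\mathbb R\times\mathbb R^d$ and
$$L(w;Z)=A+\langle B,w\rangle+\tfrac12\|w\|^2,\qquad \mathbf E|A|^p\le1,\qquad \sup_{\|u\|=1}\mathbf E|\langle B,u\rangle|^p\le1 .$$
One may think of a portfolio $w$ with asset losses $B$, a background loss $A$, and a quadratic trading cost.

Positive constants $c,C$ may change from line to line. They depend only on $p$, $\sigma$, and the parameters $s,\kappa$ of section 5. In particular, they do not depend on $n$ or $d$.

### 3.2 Basic properties

The functional $\rho$ is monotone and convex, and $\rho(Y+a)=\rho(Y)+a$ for constant $a$ [1]. Hence $R_\sigma$ is convex for convex losses, and $1$-strongly convex on $\mathcal Q_p$. We need two further standard facts.

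**Lemma 1.** *If $Y,Y'$ are integrable and $F_Y$ is continuous, then*
$$\rho(Y')-\rho(Y)\ge\mathbf E[\sigma(F_Y(Y))(Y'-Y)].$$

*Proof.* Since $F_Y(Y)$ is uniform, $\rho(Y)=\mathbf E[\sigma(F_Y(Y))Y]$. The rearrangement inequality gives $\rho(Y')\ge\mathbf E[\sigma(F_Y(Y))Y']$. ∎

**Lemma 2** ([7, Lem. 1]). *Let $U$ and $U'$ be uniform on the unit sphere and the unit ball, respectively. For continuously differentiable $f$ and $a\in\mathbb R$,*
$$d\,\mathbf E[f(w+aU)U]=a\,\mathbf E\nabla f(w+aU').$$

## 4 Lower bounds for quadratic losses

On $\mathcal Q_p$, a query reveals a one-dimensional projection of $(A,B)$, as in a random coefficient model [8]. The slope of the spectral risk depends on how $B$ is associated with the *rank* of $A$. We construct distributions in which this association is nearly invisible in every projection.

**Hard distributions.** Fix an integer $k$ with $2k>p+1$. Let $q(x)\propto(1+c_0x^2)^{-k}$ be a probability density, with $c_0$ large enough that $\int|x|^pq(x)\,dx\le1$. Choose a smooth probability density $\pi$ and a smooth odd function $f$, both supported in $\{1/2\le|a|\le1\}$, such that
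$$|f|\le\pi,\qquad f_0:=\int_0^\infty f(a)\,da>0,\qquad\int a^if(a)\,da=0\quad(0\le i<k).\tag{1}$$
Such a function exists because $1,a,a^3,a^5,\dots$ are linearly independent on $(1/2,1)$. Take a test function on that interval with positive integral which annihilates the odd powers below $k$, extend it oddly, and scale it down.

The parameters are an integer $J\ge1$, probabilities $\mu\le\delta\le1/4$, and a hidden unit vector $v\in\{\pm d^{-1/2}\}^d$. Put $\eta=2^{-J}$ and $V=\delta\mu^{-1/p}$, and let $\varphi_d$ be the standard Gaussian density on $\mathbb R^d$. To sample from $\mathrm P_v$, draw $j$ uniformly from $\{1,\dots,J\}$ and use one of three components.

- *Core*, with probability $1-\delta-\mu$: set $B=0$ and $A=\eta a/8$, where $a\sim\pi$.
- *Mask*, with probability $\delta$: set $B=0$ and $A=2^{-j}a$, where $a\sim q$.
- *Outlier*, with probability $\mu$: set $A=2^{-j}a$ and $B=V\xi$, where $(a,\xi)$ has density
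$$\varphi_d(\xi)\,\big[\pi(a)+f(a)\sin\langle v,\xi\rangle\big].$$

The sign of $A$ determines whether an outlier ranks above or below the core. This gives the risk a slope of order $\mu V$ in direction $v$.

An outlier at scale $j$ is informative only for queries with $V\|w\|\approx2^{-j}$. Shorter queries barely move it, and longer ones average out the oscillations of $f$. Each query therefore sees essentially one of the $J$ scales, and the mask obscures that scale.

**Theorem 3** (Lower bound). *Let $\sigma$ be non-constant and $2\le p<\infty$. For every one-point learner, even one allowed to query anywhere in $\mathbb R^d$, some problem in $\mathcal Q_p$ satisfies*
$$\mathbf E\big[R_\sigma(\widehat w)-R_\sigma(w^*)\big]\ge c\left(\frac{1+(p-2)\log N}{N}\right)^{1-1/p}.$$
*In this problem, every $L(w;Z)$ has a continuous, strictly positive density.*

The last statement means that the distribution functions are invertible and differentiable, as assumed in [9]. The proofs of this and the following results are in the appendix.

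**Source of the difficulty.** The law of $L(0;Z)=A$ does not depend on $v$, so the bound still holds if the learner is given this distribution in advance. Near the optimum, the spectral weight of an outlier is essentially $\sigma(0)$ or $\sigma(1)$, according to the sign of its loss. The learner's difficulty is in finding which gradients go with which weights.

**Remark 4** (Smooth densities, and CVaR). Taking $J=1$ in the proof gives the bound $cN^{-(1-1/p)}$ for loss densities whose derivatives of each order are bounded uniformly in $n$, $d$ and $w$. Only the logarithm uses fine scales. The theorem also holds for CVaR at any level in $(0,1)$. Lipschitz continuity is used only in (8) below, which for small $\delta$ holds for CVaR with $\lambda=\sigma(1)$.

## 5 Matching guarantees for smooth losses

Spectral risks do not inherit smoothness from the loss. In $\mathcal Q_p$, taking $A=0$ and $B$ a centered isotropic Gaussian gives $R_\sigma(w)=c\|w\|+\|w\|^2/2$ for non-constant $\sigma$. We therefore split the spectral weight into smooth pieces, and differentiate each piece at its own scale.

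**Technical conditions.** Let $2\le p<\infty$ and $r=\lceil p\rceil$. Assume that $L(\cdot;z)$ is convex and $r$ times continuously differentiable on $\mathcal C$. Assume also that there are seminorms $|\cdot|_z$ and a constant $s$ such that, for all $w\in\mathcal C$, all $1\le i\le r$ and all unit vectors $u$,
$$\big|\nabla^iL(w;z)[u_1,\dots,u_i]\big|\le\prod_{l=1}^i|u_l|_z,\qquad\mathbf E|u|_Z^p\le s^p,\qquad\mathbf EL(w;Z)^2\le s^2.\tag{2}$$
No density is assumed. For fast rates we use the growth condition
$$R_\sigma(w)-R_\sigma(w^*)\ge\tfrac\kappa2\|w-w^*\|^2\qquad(w\in\mathcal W).\tag{3}$$

The class $\mathcal Q_p$ satisfies both conditions, with $|u|_z=|\langle B,u\rangle|+2\|u\|$, $s=5$ and $\kappa=1$. Logistic regression satisfies (2) when the one-dimensional marginals of the features have bounded $p$th moments.

**Splitting the weight.** Let $\psi$ be a smooth even function that vanishes on $[-1,1]$ and equals $|x|/2$ for $|x|\ge2$. Let $\zeta$ be an independent random variable with a smooth even density supported in $[-1,1]$. Given $J\ge1$, put $\eta=2^{-J}$ and
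$$\theta_j(x)=\theta(x):=\psi(x)-2\psi(x/2)\quad(1\le j<J),\qquad\theta_J(x)=\tfrac12\mathbf E|x+\zeta|-2\psi(x/2).$$
These functions are smooth, even, and supported in $[-4,4]$. In addition, $\theta$ vanishes on $[-1,1]$.

For a bounded measurable weight function $S$, define
$$H_0^S(x)=\int_0^x(S*\psi'')(y)\,dy,\qquad H_j^S(x)=\int\theta_j'(2^j(x-y))\,S(y)\,dy\quad(1\le j\le J).$$
The kernels $\psi''$ and $2^j\theta_j''(2^j\,\cdot)$ telescope to the density of $\eta\zeta$. Hence
$$\sum_{j=0}^J(H_j^S)'(x)=\mathbf E\,S(x+\eta\zeta).\tag{4}$$

Let $\tau$ be uniform on $[-1,1]$. Fix an odd polynomial $K$ with $\mathbf E[\tau K(\tau)]=1$ and $\mathbf E[\tau^iK(\tau)]=0$ for $2\le i\le r$. Draw $j$ uniformly from $\{0,\dots,J\}$, and draw $\tau,U,Z$ independently. For $0<h\le1$, a single query yields
$$g(w;S)=(J+1)\frac{d\,2^j}{h}\,K(\tau)\,H_j^S\big(L(w+2^{-j}h\tau U;Z)\big)\,U.\tag{5}$$
This is linear in $S$. It estimates the weighted gradient
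$$\Gamma(w;S)=\mathbf E\big[S(L(w;Z)+\eta\zeta)\,\nabla L(w;Z)\big].$$

**Lemma 5.** *Assume (2), let $w\in\mathcal W$, and write $g=g(w;S)$.*

*(a) For every bounded measurable $S$,*
$$\|\mathbf Eg\|\le CJ\|S\|_\infty,\qquad\mathbf E\|g\|^2\le CJ^2d^2h^{-2}\|S\|_\infty^2.$$

*(b) If $S$ is non-decreasing with values in $[0,\sigma(1)]$, then*
$$\|\mathbf Eg-\Gamma(w;S)\|\le Ch^{p-1},\qquad\mathbf E\|g\|^2\le CJd^2h^{-2}(1+Jh^p).$$

In (b), the bias does not grow with the number of scales. When $Jh^p$ is bounded, the second moment grows only linearly in that number. Both facts are needed to match the logarithm in Theorem 3.

**Learning algorithm.** If $N$ is below a sufficiently large constant, return $0$. Otherwise run Algorithm 1 with
$$J=\Big\lfloor\log_2\frac{N}{\log^4N}\Big\rfloor,\quad h=\Big(\frac JN\Big)^{1/(2p)},\quad\varepsilon=\Big(\frac JN\Big)^{1-1/p},\quad T=\Big\lfloor\frac n{6J^3}\Big\rfloor,\quad M_\ell=2^\ell J^2 .$$

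> **Algorithm 1.** Multi-scale derivative-free descent.
>
> Draw independent levels $\ell_1,\dots,\ell_T$, each equal to $\ell\in\{1,\dots,J\}$ with probability $2^{-\ell}$, and to $0$ otherwise. If $\sum_t(M_{\ell_t}+J^3)>n$, return $0$. Otherwise set $w_1=0$, and for $t=1,\dots,T$, with $\ell=\ell_t$:
>
> 1. Query $w_t$ a total of $M_\ell$ times, adding an independent copy of $\eta\zeta$ to each value. Let $\widehat F_i$ be the empirical distribution function of the first $M_i$ values.
> 2. Set $\widehat S=\sigma\circ\widehat F_0+\widehat D$, where $\widehat D=2^\ell(\sigma\circ\widehat F_\ell-\sigma\circ\widehat F_{\ell-1})$ if $\ell\ge1$, and $\widehat D=0$ otherwise.
> 3. Let $\widehat G_t$ be the average of $J^3$ fresh draws of $g(w_t;\widehat S)$.
> 4. Let $w_{t+1}$ be the projection of $w_t-\alpha_t\widehat G_t$ onto $\mathcal W$.
>
> Return a weighted average $\widehat w$ of $w_1,\dots,w_T$.

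**Theorem 6** (Upper bounds). *Assume (2).*

*(a) With $\alpha_t=1/(T\sqrt\varepsilon)$ and equal weights,*
$$\mathbf E[R_\sigma(\widehat w)-R_\sigma(w^*)]\le C(\log N/N)^{(p-1)/(2p)}.$$

*(b) If (3) also holds, then with $\alpha_t=8/(\kappa(t+1))$ and weights proportional to $t$,*
$$\mathbf E[R_\sigma(\widehat w)-R_\sigma(w^*)]\le C(\log N/N)^{1-1/p}.$$

**Sample complexity.** For non-constant $\sigma$ and $p>2$, Theorems 3 and 6(b) match. The number of queries needed for a small excess risk $\epsilon$ on $\mathcal Q_p$ is
$$\Theta\big(d^2\epsilon^{-p/(p-1)}\log(1/\epsilon)\big).$$
For $p=2$, it lies between $cd^2\epsilon^{-2}$ and $Cd^2\epsilon^{-2}\log(1/\epsilon)$.

Without the growth condition, part (a) needs $O(d^2\epsilon^{-2-2/(p-1)}\log(1/\epsilon))$ queries. This improves on $d^4\epsilon^{-8}$ for every $p\ge2$, though it uses smoothness of the losses, which [9] does not assume.

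**Comparison with easier problems.** The polynomial slowdown requires both risk aversion and one-point feedback. Part (a) of the next result is Shamir's observation [16].

**Proposition 7.** *Consider $\mathcal Q_p$ for any $p\ge2$.*

*(a) If $\sigma\equiv1$, a one-point learner attains expected excess risk at most $C/N$.*

*(b) If each of the $n$ data points may be evaluated at two queries, expected excess risk at most $C\log^4N/N$ is attainable for every Lipschitz $\sigma$.*

## 6 Concluding remarks

The fast risk-neutral rate for quadratic losses cannot be extended to any non-constant Lipschitz spectral density, however the ancillary data are used. The best possible exponent is $1-1/p$, and for $p>2$ a logarithmic factor is unavoidable as well.

At $p=2$ our bounds differ by $\sqrt{\log N}$, and we have not determined which is sharp. Our guarantees hold in expectation, and the optimal dependence on the confidence level remains open. We also do not claim that the exponent in Theorem 6(a) is optimal.

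## A Detailed proofs

### A.1 Proofs from section 4

*Proof of Theorem 3.* We first show that a good candidate must locate $v$, and then that $n$ queries cannot do so. Additional queries can only help, so after decreasing $c$ it suffices to treat $N$ larger than a constant.

**Step 1: parameters.** Set
$$J=1+\Big\lfloor\tfrac14\big(1-\tfrac2p\big)\log_2N\Big\rfloor,\qquad\mu=c_1\sqrt{J/N}.$$
The small constants $\delta$ and $c_1$ will be fixed in that order. For large $N$ we have $\mu\le\min\{\delta,N^{-1/4}\}$, and so
$$\mu V^2/\eta=\delta^2\mu^{1-2/p}\,2^J\le2\delta^2.\tag{6}$$

In the outlier component, $a$ has density $\pi$ and $\xi$ is standard Gaussian. Thus $\mathbf E|A|^p\le1$, and for unit $u$ and small $\delta$,
$$\mathbf E|\langle B,u\rangle|^p=\delta^p\,\mathbf E|\xi_1|^p\le1.$$
Each $\mathrm P_v$ therefore belongs to $\mathcal Q_p$.

Write $Y_w=A+\langle B,w\rangle$, with distribution function $F_w$. Observing $L(w;Z)$ is equivalent to observing $Y_w$. Each component of $Y_w$ has a continuous density, and that of the mask is positive everywhere.

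**Step 2: shape of the risk.** Let $\bar\sigma=\sigma(\mathrm I_{\{A>0\}})$. For standard Gaussian $\xi$ we have $\mathbf E[\xi\sin\langle v,\xi\rangle]=e^{-1/2}v$. Hence
$$\mathbf E[\bar\sigma B]=\gamma v,\qquad\gamma:=e^{-1/2}f_0\,(\sigma(1)-\sigma(0))\,\mu V>0.\tag{7}$$

The core has mass at least $1-2\delta$ and lies in $[-\eta/8,\eta/8]$, whereas an outlier has $|A|\ge\eta/2$. If an outlier satisfies $|\langle B,w\rangle|\le\eta/4$, then $F_w(Y_w)$ is within $2\delta$ of $\mathrm I_{\{A>0\}}$. Every outlier therefore satisfies
$$|\sigma(F_w(Y_w))-\bar\sigma|\le\lambda\big(2\delta+4|\langle B,w\rangle|/\eta\big).\tag{8}$$

Applying Lemma 1 in both directions gives
$$\mathbf E[\sigma(F_0(Y_0))\langle B,w\rangle]\le\rho(Y_w)-\rho(Y_0)\le\mathbf E[\sigma(F_w(Y_w))\langle B,w\rangle].$$
Only outliers contribute to these expectations. By (6)–(8), for all $w$,
$$|\rho(Y_w)-\rho(Y_0)-\gamma\langle v,w\rangle|\le2\lambda\delta\mu V\|w\|+8\lambda\delta^2\|w\|^2\le\frac{\gamma\|w\|+\|w\|^2}{100},$$
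where we now fix $\delta$ small enough for the last inequality.

For large $N$ we have $\gamma\le1$, so $-\gamma v\in\mathcal W$. Put $D=\|w+\gamma v\|$. Comparing $w$ with $-\gamma v$ and using $\|w\|\le D+\gamma$, we obtain
$$R_\sigma(w)-R_\sigma(w^*)\ge\frac{D^2}2-\frac{\gamma\|w\|+\|w\|^2+2\gamma^2}{100}\ge0.475D^2-0.055\gamma^2.\tag{9}$$

**Step 3: information at one scale.** Fix a query $w=\|w\|u$ with $\|u\|=1$. Put $b_j=2^jV\|w\|$ and $t=\langle u,v\rangle$. Integrating out the part of $\xi$ orthogonal to $u$ shows that, for an outlier at scale $j$, the density of $2^jY_w$ is
$$\int\pi(x-b_jz)\varphi_1(z)\,dz+\int f(x-b_jz)\beta_t(z)\,dz,\qquad\beta_t(z):=e^{-(1-t^2)/2}\sin(tz)\varphi_1(z).$$

Let $v^{(i)}$ be $v$ with coordinate $i$ flipped, and let $t'=\langle u,v^{(i)}\rangle$. Then $|t-t'|=2|u_i|/\sqrt d$. Write $\beta_t-\beta_{t'}=(t-t')\beta$, where $\beta$ is an average of the functions $\partial_x\beta_x$ over values $x\in[-1,1]$. The function $\beta$ is odd, and each of its Schwartz seminorms is bounded uniformly in $t,t'$.

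For $b\ge0$, set $\nu_b(x)=\int f(x-bz)\beta(z)\,dz$. We claim that
$$\int\frac{\nu_b(x)^2}{q(x)}\,dx\le C\min\{b^2,b^{-1}\}.\tag{10}$$
The Fourier transform of $\nu_b$ is $\hat f(\omega)\hat\beta(b\omega)$. Since $1/q$ is a polynomial of degree $2k$, Plancherel's identity and Leibniz's rule bound the left side of (10) by
$$C\sum_{m+l\le k}\int\big|\hat f^{(m)}(\omega)\,b^l\hat\beta^{(l)}(b\omega)\big|^2d\omega .$$

Suppose $b\le1$. The terms with $l\ge1$ are at most $Cb^2$. So are those with $l=0$, because $\hat\beta(0)=0$ gives $|\hat\beta(b\omega)|\le Cb|\omega|$.

Suppose $b>1$. The vanishing moments in (1) give
$$|\hat f^{(m)}(\omega)|\le C\min\{1,|\omega|^{k-m}\}\le C|\omega|^l.$$
Each term is then at most $C\int|b\omega|^{2l}|\hat\beta^{(l)}(b\omega)|^2d\omega\le C/b$. This proves (10).

**Step 4: information in one query.** Let $Q_v$ be the law of $Y_w$ under $\mathrm P_v$. The densities of $Q_v$ and $Q_{v^{(i)}}$ differ by
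$$\frac\mu J(t-t')\sum_{j=1}^J2^j\nu_{b_j}(2^jx).$$
Because of the mask, both densities are at least $(\delta/J)\,2^jq(2^jx)$ for every $j$. Minkowski's inequality and (10) give
$$\sqrt{\chi^2(Q_v\,\|\,Q_{v^{(i)}})}\le\frac{C\mu|t-t'|}{\sqrt{J\delta}}\sum_{j=1}^J\min\{b_j,b_j^{-1/2}\}.$$
The sum is bounded by an absolute constant, since $b_{j+1}=2b_j$. As $\mathrm{KL}\le\chi^2$ and $\sum_iu_i^2=1$, every query satisfies
$$\sum_{i=1}^d\mathrm{KL}(Q_v\,\|\,Q_{v^{(i)}})\le\frac{C\mu^2}{Jd}.$$

**Step 5: testing.** Let $\mathbb P_v$ be the law of the whole interaction, including the learner's randomness. By the chain rule, for each $v$,
$$\frac1d\sum_{i=1}^d\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^{(i)}})\le\frac{Cn\mu^2}{Jd^2}=Cc_1^2 .$$
Fix $c_1$ so that this is at most $1/8$. By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_v$ and $\mathbb P_{v^{(i)}}$ is at most $1/4$ on average over $i$.

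Now take $v$ and $i$ uniformly at random. Pairing $v$ with $v^{(i)}$ shows that $\widehat w_iv_i\ge0$ with probability at least $(1-1/4)/2=3/8$. On this event, $(\widehat w_i+\gamma v_i)^2\ge\gamma^2/d$. Thus $\mathbf E\|\widehat w+\gamma v\|^2\ge3\gamma^2/8$.

By (9), the expected excess risk averaged over $v$ is at least $\gamma^2/10$. Finally, $\gamma^2$ is a constant multiple of $\mu^{2-2/p}$, and hence of $(J/N)^{1-1/p}$. ∎

### A.2 Proofs from section 5

*Proof of Lemma 5.* We drop the superscript $S$.

**Step 1: general weights.** The definitions give
$$|H_j^{(i)}|\le C2^{j(i-1)}\|S\|_\infty\qquad(0\le i\le r,\ (i,j)\ne(0,0)),\tag{11}$$
and $|H_0(x)|\le C|x|\|S\|_\infty$. Put $W_j=w+2^{-j}h\tau U'$. By Lemma 2 and (5),
$$\mathbf Eg=\sum_{j=0}^J\mathbf E\big[\tau K(\tau)\,H_j'(L(W_j;Z))\,\nabla L(W_j;Z)\big],\tag{12}$$
$$\mathbf E\|g\|^2\le\frac{CJd^2}{h^2}\,\mathbf E\sum_{j=0}^J\big[2^jH_j(L(w+2^{-j}h\tau U;Z))\big]^2.\tag{13}$$
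Part (a) follows from (2) and (11), on testing (12) against a unit vector.

**Step 2: notation for monotone weights.** Let $S$ be as in (b), so that $dS$ is a measure of mass at most $\sigma(1)$. For $1\le j<J$, integration by parts gives
$$2^jH_j(x)=\int\theta(2^j(x-y))\,dS(y),\qquad H_j'(x)=\int\theta'(2^j(x-y))\,dS(y).\tag{14}$$

Fix $z$, a vector $u$ with $\|u\|\le1$, and a unit vector $e$. Put $b=h|u|_z$. For $|\tau|\le1$, define
$$y_j(\tau)=2^j\big[L(w+2^{-j}h\tau u;z)-L(w;z)\big],\qquad m_j(\tau)=\langle\nabla L(w+2^{-j}h\tau u;z),e\rangle .$$
By (2),
$$|y_j|\le b,\qquad|y_j^{(i)}|\le2^{-j(i-1)}b^i\ \ (1\le i\le r),\qquad|m_j^{(i)}|\le2^{-ji}b^i|e|_z\ \ (0\le i<r).\tag{15}$$

We will use the following observation twice.

(∗) If $b\le1/2$ and $a\in\mathbb R$, then $2^ja+y_j(\tau)$ can lie in the support of $\theta$ only when $1/2\le2^j|a|\le9/2$. At most four indices $j$ satisfy this.

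**Step 3: second moment.** The terms $j=0$ and $j=J$ in (13) have bounded expectation. For the other terms, take $u=U$ and $z=Z$.

If $b\le1/2$, apply (14) and (∗) with $a=L(w;z)-y$. The bracketed quantities in (13) then have absolute values summing to at most $4\sigma(1)\|\theta\|_\infty$. Their squares therefore sum to at most $C$.

If $b>1/2$, the squares sum to at most $CJ$ by (11). This event has probability at most $(2hs)^p$ by Markov's inequality. The second-moment bound in (b) follows.

**Step 4: bias at a single scale.** For a function $\phi$ on $[-1,1]$, let
$$\mathcal T\phi=\mathbf E[\tau K(\tau)\phi(\tau)]-\phi(0).$$
This functional annihilates odd functions and polynomials of degree less than $r$. By Taylor's theorem,
$$|\mathcal T\phi|\le C\min\{\|\phi\|_\infty,\|\phi^{(r-1)}\|_\infty\}.$$

By (4) and (12), $\langle\mathbf Eg-\Gamma(w;S),e\rangle$ is the expectation, over $z=Z$ and $u=U'$, of
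$$\sum_{j=0}^J\mathcal T\big[H_j'(L(w;z)+2^{-j}y_j)\,m_j\big].\tag{16}$$
We will bound the absolute value of (16) by $C|e|_zb^{p-1}$. This suffices, since Hölder's inequality gives $\mathbf E[|e|_Z|u|_Z^{p-1}]\le s^p$.

Suppose a function $\Theta$ and its first $r-1$ derivatives are bounded by $C$. The chain and product rules, together with (15), give
$$|\mathcal T[\Theta(y_j)m_j]|\le C|e|_z\min\{1,b^{r-1}\}\le C|e|_zb^{p-1}.\tag{17}$$
By (11), this covers the terms $j=0$ and $j=J$ of (16).

**Step 5: summing the bias over scales.** By (14), it remains to show that for every $a\in\mathbb R$,
$$\sum_{1\le j<J}\big|\mathcal T[\theta'(2^ja+y_j)m_j]\big|\le C|e|_zb^{p-1}.\tag{18}$$
For $b\le1/2$, this follows from (∗) and (17).

For $b>1/2$, each term is at most $C|e|_z$, and we split the indices into three groups.

- If $2^j|a|>b+4$, the term is zero.
- At most $C\log(2+b)$ indices satisfy $1\le2^j|a|\le b+4$.
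- If $2^j|a|<1$, subtract the function $\tau\mapsto\theta'(y_j'(0)\tau)\,m_j(0)$. It is odd because $\theta$ is even, so $\mathcal T$ annihilates it. By (15), the term is then at most $C|e|_z\big(2^j|a|+\min\{1,2^{-j}b^2\}\big)$. Over this group, these bounds sum to at most $C|e|_z\log(2+b)$.

Since $\log(2+b)\le Cb^{p-1}$ for $b>1/2$, we obtain (18). ∎

*Proof of Theorem 6.* The excess risk is always at most $2\sigma(1)s$, so we may assume that $N$ is large. The parameter choices give
$$\eta\le C\varepsilon,\qquad h^{p-1}=\sqrt\varepsilon,\qquad Jh^p\le C,\qquad J^4h^2\le C,\qquad\frac{d^2}{J^2h^2}\le CT\varepsilon.\tag{19}$$
We first analyze the algorithm without its initial budget check. In Steps 1 and 2, we condition on the past and write $w=w_t$.

**Step 1: an approximate subgradient.** Let $F$ be the distribution function of $Y=L(w;Z)+\eta\zeta$, which is continuous. Put $S_w=\sigma\circ F$.

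Apply Lemma 1 with $Y'=L(w^*;Z)+\eta\zeta$, and use convexity of the loss together with $S_w\ge0$. Adding $\eta\zeta$ changes $\rho$ by at most $\eta$, so
$$R_\sigma(w)-R_\sigma(w^*)\le\langle\Gamma(w;S_w),w-w^*\rangle+2\eta.\tag{20}$$

**Step 2: the ancillary sample.** Averaging over the level makes the corrections telescope. Thus $\bar S:=\mathbf E\widehat S$ equals $\mathbf E[\sigma\circ\widehat F_J]$, where $\widehat F_J$ is based on $M_J$ draws from $F$.

The function $\bar S$ is non-decreasing with values in $[0,\sigma(1)]$, and
$$\|\bar S-S_w\|_\infty\le\lambda M_J^{-1/2}\le\lambda\sqrt\eta.$$
By linearity, $\mathbf E\widehat G_t=\mathbf Eg(w;\bar S)$. Lemma 5(b) and (19) therefore give
$$\|\mathbf E\widehat G_t-\Gamma(w;S_w)\|\le Ch^{p-1}+s\lambda\sqrt\eta\le C\sqrt\varepsilon.\tag{21}$$

The DKW inequality [12] states that $\mathbf P\{\|\widehat F_i-F\|_\infty>x\}\le2e^{-2M_ix^2}$. It implies $\mathbf E\|\widehat F_i-F\|_\infty^2\le1/M_i$, whence
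$$\mathbf E\|\widehat D\|_\infty^2\le\sum_{\ell=1}^J2^{-\ell}\,4^\ell\,\frac{6\lambda^2}{M_\ell}=\frac{6\lambda^2}J.$$
Apply Lemma 5(b) to $\sigma\circ\widehat F_0$ and Lemma 5(a) to $\widehat D$. This yields $\mathbf E\|g(w;\widehat S)\|^2\le CJd^2h^{-2}$.

By Lemma 5(a), the conditional mean of $g(w;\widehat S)$ given $\widehat S$ has second moment at most $CJ^2$. Averaging $J^3$ conditionally independent draws and using (19), we get
$$\mathbf E\|\widehat G_t\|^2\le CJ^2+\frac{Cd^2}{J^2h^2}\le CT\varepsilon.\tag{22}$$

**Step 3: descent.** Write $\Delta_t=\mathbf E[R_\sigma(w_t)-R_\sigma(w^*)]$ and $D_t=\mathbf E\|w_t-w^*\|^2$. Projection is non-expansive, so (20)–(22) imply
$$\Delta_t\le\frac{D_t-D_{t+1}}{2\alpha_t}+C\alpha_tT\varepsilon+C\sqrt{\varepsilon D_t}+C\varepsilon.\tag{23}$$

For (a), sum over $t$ and use $D_t\le4$. This gives $T^{-1}\sum_t\Delta_t\le C\sqrt\varepsilon$.

For (b), condition (3) gives $C\sqrt{\varepsilon D_t}\le\Delta_t/4+C'\varepsilon$ and $\Delta_t/4\ge\kappa D_t/8$. Hence (23) yields
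$$\frac{\Delta_t}2\le\frac\kappa{16}\big[(t-1)D_t-(t+1)D_{t+1}\big]+\frac{CT\varepsilon}{t+1}+C\varepsilon .$$
As in [10], multiply by $t$ and sum. The first term telescopes to a non-positive number, so $\sum_tt\Delta_t\le CT^2\varepsilon$.

In both cases, Jensen's inequality gives the stated bound.

**Step 4: the budget.** The costs $M_{\ell_t}+J^3$ are independent and have mean at most $3J^3$, so their sum has mean at most $n/2$. Each cost is at most
$$\bar M=2^{J+1}J^2\le CN/\log^2N.$$
By the multiplicative Chernoff bound, the sum exceeds $n$ with probability at most
$$\exp(-n/(6\bar M))\le\exp(-c\log^2N)\le C/N.$$
The excess risk is non-negative and bounded, so the budget check adds at most $C/N$ to its expectation. ∎

*Proof of Proposition 7.* For (a), use $\widehat G_t=d\,L(w_t+U;Z)U$. By Lemma 2, this is an unbiased estimate of the gradient of the quadratic expected loss. Its second moment is at most $25d^2$. Step 3 above applies with $T=n$ and $\varepsilon=1/N$.

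For (b), two evaluations reveal both $L(w;Z)$ and
$$\langle\nabla L(w;Z),U\rangle=L(w+U;Z)-L(w;Z)-\tfrac12.$$
In Algorithm 1, replace (5) by
$$d\,S(L(w;Z)+\eta\zeta)\,\langle\nabla L(w;Z),U\rangle\,U.$$
This has mean $\Gamma(w;S)$ and second moment at most $Cd^2\|S\|_\infty^2$.

Take $\varepsilon=\log^4N/N$, so that $\eta\le C\varepsilon$ and $d^2\le CT\varepsilon$. The bounds on $\bar S$ and $\widehat D$ in Step 2 now give bias at most $C\sqrt\varepsilon$ and second moment at most $CT\varepsilon$. Steps 1, 3 and 4 are unchanged. ∎
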